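\documentclass[11pt,reqno,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{problem}{Question}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ball}{\mathcal{B}}

\title{\bf On the Inheritance of Size Transferability by Continuous-depth Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph Neural Differential Equation (GNDE) uses a Graph Neural Network (GNN) as the velocity field of an ODE. Yan, Kulick and Tang asked whether a GNDE inherits the size transferability of its GNN, and proved that it does on dense graphs. We determine exactly when inheritance holds, for bounded velocity fields and arbitrary nonnegative shift operators, on dense and sparse graphs alike. Along a sequence of graphs on which finite-depth GNNs converge, all GNDEs converge if and only if one scalar equation on the limit graph has only the zero solution. Otherwise, there is a fixed GNDE with smooth filters and zero input whose mean output oscillates forever as the graph grows. We then evaluate the criterion for sum aggregation on supercritical sparse random graphs with a degree distribution $D$ of finite variance. All GNDEs whose velocity field uses $r$ hops are size transferable if and only if
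\[
\sum_{k\ge2}\frac{\log k}{k^{1+r/2}}\,\log\frac1{\Prob(D\ge k)}=\infty .
\]
Inheritance therefore fails for every $r$ on scale-free graphs. On Erd\H{o}s--R\'enyi graphs it holds for $r\le2$, at the rate $n^{-1/2+o(1)}$, and fails for $r\ge3$, where a polynomially small change of the input at one node can change the mean output by a constant.
\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) share their weights across nodes, so one model can be evaluated on graphs of every size. The model is \emph{size transferable} if its outputs on large graphs from a common source are statistically alike. It can then be trained on a moderate graph and used on a much larger one. At fixed depth this property is well understood. On dense graphs it follows from graphon convergence \citep{ruiz,keriven}. On graphs of bounded average degree it follows from locality: the output at a node depends on a ball of fixed radius, and the statistics of such balls converge in the standard random graph models \citep{bs,hofstad}.

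Graph Neural Differential Equations (GNDEs) replace the stack of layers by an ODE whose velocity field is a GNN \citep{chen,poli}. Their receptive field is infinite at every positive time. \citet{ykt} raised the following problem, which we paraphrase.

\begin{problem}[Inheritance of size transferability]
Suppose that a GNN architecture is size transferable along a sequence of graphs. Must the GNDEs built from it be size transferable as well?
\end{problem}

They gave a positive answer for dense graph sequences, and \citet{ywt} did so for graphon-sampled random graphs with diverging degrees. Both works use Gr\"onwall's inequality with shift operators that are bounded uniformly in the graph size. The shift of \citet{ykt} is the adjacency matrix divided by a constant of the order of the average degree. When the average degree is bounded, this amounts to sum aggregation. The norm of the shift is then at least of the order of the square root of the maximum degree, which diverges even on Erd\H{o}s--R\'enyi graphs.

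High-degree nodes are rare, and one might expect them not to affect a typical node. This is not always so. Suppose that the velocity field uses $r$ hops. A signal that crosses $R$ edges in a short time is damped by a factor of roughly $e^{-R\log R}$, while a node of degree $k$ amplifies small signals at the exponential rate $k^{r/2}$. A hub can thus restore the faint signal of a larger and more distant hub, and pass it on. If the relay times are summable, information arrives from arbitrarily far away in bounded time. We call this \emph{explosion}, and we show that it is the only obstruction to inheritance.

\paragraph{Overview of the results}
\begin{itemize}
\item \textbf{Infinite-node limits.} We use a limit object that includes graphons and local weak limits. If its shift operator is $S$, we call it $r$-explosive when $y'=\min\{1,(I+S)^ry\}$, $y(0)=0$, has a nontrivial nonnegative solution. All limiting GNDEs are well posed exactly when the limit is not explosive (Theorem~\ref{thm:wp}).

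\item \textbf{A necessary and sufficient condition for inheritance.} If the limit is not explosive, every GNDE converges trajectory-wise. If it is explosive, then along \emph{every} approximating sequence some fixed GNDE with zero input fails to converge (Theorem~\ref{thm:main}).

\item \textbf{Sharp thresholds.} On trees of at most exponential growth, explosion is decided by a series in the maximum degrees of balls (Theorem~\ref{thm:tree}). For sparse random graphs this gives the test in the abstract, with no regularity assumption on the tail. On scale-free graphs of finite variance, the usual exponent $1/2$ in the symmetric degree normalization is the smallest one that restores inheritance (Theorem~\ref{thm:gw}).

\item \textbf{Size transferability bounds.} On sparse Erd\H{o}s--R\'enyi graphs, two-hop GNDEs transfer at the nearly optimal rate $n^{-1/2+o(1)}$. A three-hop GNDE with a constant filter is sensitive to the input at a single node (Theorem~\ref{thm:er}).
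\end{itemize}

\subsection{Novelty and positioning to related work}

The graphon approach to network dynamics goes back to \citet{medvedev}. Operator limits that also cover sparse graphs were applied to finite-depth GNNs by \citet{le} and \citet{amran}, under boundedness assumptions on the operators. For continuous-time dynamics on graphs of bounded average degree, the closest results are those of \citet{ors} and \citet{lrw}. They prove local weak convergence of interacting diffusions whose interaction is normalized by the degree. \citet{gr} treat jump processes without normalization. They prove convergence when the limit is a Galton--Watson tree with finite mean offspring, and they give a graph outside their class on which well-posedness fails. For ODEs the threshold turns out to be very different, since failure already occurs on the Poisson tree. To our knowledge, the necessary and sufficient condition, the degree test, and the failure on Erd\H{o}s--R\'enyi graphs are new. Table~\ref{tab} lists the main cases.

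\paragraph{Additional Related Works}
Several of our tools have classical origins. Testing uniqueness on a comparison equation is the idea of Kamke's criterion \citep{hartman}, and our terminology is borrowed from the explosion criterion of \citet{reuter} for Markov chains. The induction over dyadic balls in Appendix~\ref{app:tree} follows the uniqueness arguments of T\"acklind and Grigor'yan for the heat equation \citep{grigoryan}; see \citet{huang} for graphs. Stars that relay a signal along paths are familiar from the contact process \citep{pemantle,cd}, and stars determine the top eigenvalue of sparse random graphs \citep{ks}. A cascade of errors through infinitely many scales in finite time was proposed for fluids by \citet{lorenz}. The main new step is a stability property of the maximal explosive solution (Lemma~\ref{lem:stable}). It turns non-uniqueness on the limit into non-convergence of one model on the given finite graphs.

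\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Graphs} & \textbf{Aggregation} & \textbf{All GNNs transfer} & \textbf{All $r$-hop GNDEs transfer}\\
\midrule
Graphon limit & $A/n$ & yes & yes (known)\\
Any local limit & mean & yes & yes (known)\\
Erd\H{o}s--R\'enyi & sum & yes & iff $r\le 2$\\
Degree tail $e^{-k^\gamma}$ & sum & yes & iff $r\le2\gamma$\\
Power law & sum & yes & for no $r$\\
Power law, finite variance & $(d_ud_v)^{-\alpha}$ & yes & iff $\alpha\ge1/2$\\
\bottomrule
\end{tabular}
\caption{Inheritance of size transferability. The random graphs in the last four rows are supercritical and have bounded average degree.}\label{tab}
\end{table}

\section{Notation and Preliminary Concepts}

We fix a number of hops $r\ge1$ and a horizon $T>0$. We write $a\wedge b:=\min\{a,b\}$, $a_+:=\max\{a,0\}$ and $\sigma(a):=\max\{-1,a\wedge1\}$. The Euclidean norm is $|\cdot|$. Norms, scalar functions and inequalities are applied node by node, and inequalities between time derivatives hold for almost every $t$. In a simple graph, $d_v$ is the degree of $v$, $A$ is the adjacency matrix, and $\Ball(v,R)$ is the ball of radius $R$ around $v$. For $\alpha\ge0$, the matrix $A_\alpha$ has the entry $(d_ud_v)^{-\alpha}$ on each edge $uv$ and is zero elsewhere.

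\subsection{Graph Limits}

A \emph{kernel graph} $\G=(\Omega,\mu,S)$ is a probability space $(\Omega,\mu)$ of nodes with a nonnegative measurable kernel $S$, which acts by $(Sx)_v=\int x_u\,S(v,du)$. We set
\[
M:=(I+S)^r,\qquad g:=M\one,\qquad \avg{x}:=\int x\,d\mu ,
\]
and require only that $g_v<\infty$ for each $v$. There are three main examples.
\begin{itemize}
\item A \emph{finite graph} has the uniform measure and any shift matrix $S$ with nonnegative entries.
\item A \emph{graphon} $W:[0,1]^2\to[0,1]$ has Lebesgue measure on $\Omega=[0,1]$ and $S(v,du)=W(v,u)\,du$.
\item A \emph{local weak limit} is a law $\mu$ on the space $\Omega$ of rooted, connected, locally finite graphs with node features. The kernel moves the root to each neighbor, with the weight given by $A$, by $A_\alpha$, or by mean aggregation. A function on $\Omega$ defines a function on the nodes of each graph, and $S$ acts on it as the corresponding matrix.
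\end{itemize}

\subsection{Graph-feature limits}

An \emph{$r$-hop block} maps a bounded measurable feature function $X$ to $Y^{(r)}$, where
\begin{equation}\label{eq:block}
Y^{(0)}=\phi_0(X),\qquad Y^{(\ell)}=\phi_\ell\big(Y^{(\ell-1)},SY^{(\ell-1)}\big),\quad \ell=1,\dots,r .
\end{equation}
The maps $\phi_\ell$ are Lipschitz maps between Euclidean spaces, and the last one is bounded. An example is a spectral GCN with Lipschitz activations and a bounded output activation, whose filter degrees add up to at most $r$. A \emph{GNN} is a finite composition of blocks. On inputs with a given bound, every node-wise Lipschitz map is a block, because its output can be clipped. Blocks can also be run side by side. Hence anything computed by finitely many blocks and node-wise Lipschitz operations is a GNN.

The next definition is the hypothesis of the Question.

\begin{definition}\label{def:conv}
Let $\G_n$ be finite, possibly random, graphs and let $\G$ be a kernel graph. Let their features $Z_n$ and $Z$ be bounded by a common constant. We say that $(\G_n,Z_n)\to(\G,Z)$ \emph{layer-wise} if $\avg{\Psi(Z_n)}\to\avg{\Psi(Z)}$ in probability for every GNN $\Psi$ with scalar output. We say that $\G_n\to\G$ layer-wise if this holds with zero features.
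\end{definition}

Layer-wise convergence holds when graphons converge in cut norm and features converge in $L^2$, since the shifts then converge in operator norm. It also holds under local weak convergence in probability, since the output of a GNN at the root is a bounded continuous function of a finite ball and its features.

\subsection{Graph Neural Differential Equations}

An \emph{$r$-hop GNDE} with bounded input $Z:\Omega\to\R^F$ is the equation
\begin{equation}\label{eq:gnde}
X'(t)=f(t,X(t)),\qquad X(0)=Z,\qquad t\in[0,T],
\end{equation}
where $f(t,\cdot)$ is a block with maps $\phi_\ell(t,\cdot)$. A solution is a jointly measurable $X$ that satisfies the integral form of \eqref{eq:gnde} at every node. We always assume the following.
\begin{itemize}
\item \textbf{AS0.} There is a modulus of continuity $\omega$ with $|\phi_\ell(t,y)-\phi_\ell(s,y)|\le\omega(|t-s|)(1+|y|)$.
\item \textbf{AS1.} The maps $\phi_\ell(t,\cdot)$ are Lipschitz uniformly in $t$, and $|\phi_r|\le B$.
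\end{itemize}
For spectral GCNs, AS0 holds whenever the filters are continuous in time. Consider inputs $X,\widetilde X$ with a given bound. By induction on $\ell$, the states in \eqref{eq:block} at times $t$ and $s$ satisfy
\[
|Y^{(\ell)}|\le C(I+S)^\ell\one,\qquad |Y^{(\ell)}-\widetilde Y^{(\ell)}|\le C(I+S)^\ell\big(|X-\widetilde X|+\omega(|t-s|)\big).
\]
So there is a constant $L\ge2B$, independent of the graph, such that
\begin{equation}\label{eq:lip}
|f(t,X)-f(s,\widetilde X)|\le L\Big(1\wedge M\big(|X-\widetilde X|+\omega(|t-s|)\big)\Big).
\end{equation}
On a finite graph, \eqref{eq:gnde} has a unique solution by the Picard--Lindel\"of theorem. An \emph{observable} is a bounded Lipschitz function $\Phi$ on $C([0,T];\R^F)$ with the supremum norm. We write $\avg{\Phi(X)}$ for its average over the node trajectories.

\section{Main Results}

\subsection{Infinite-Node Limits: Explosion and Well-Posedness}

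The \emph{test equation} on a kernel graph is
\begin{equation}\label{eq:test}
y'=1\wedge My,\qquad y(0)=0,\qquad t\ge0 .
\end{equation}
It has a largest nonnegative solution $y^+$. The set $\Omega_*:=\{v:y_v^+(t)=0\}$ does not depend on $t>0$, and its nodes receive no messages from outside $\Omega_*$ (Lemma~\ref{lem:max}).

\begin{definition}
A kernel graph is \emph{$r$-explosive} if $\mu(\Omega_*)<1$, or equivalently if $\avg{y^+(T)}>0$.
\end{definition}

\begin{theorem}[Well-posedness, proof in Appendix~\ref{app:wp}]\label{thm:wp}
If $\G$ is not $r$-explosive, every $r$-hop GNDE has a unique solution on the set $\Omega_*$ of full measure. If $\G$ is $r$-explosive, the GNDE $x'=\sigma(Mx)$, $x(0)=0$, has solutions that differ on a set of positive measure.
\end{theorem}

\paragraph{Discussion}
Suppose that some finite measurable function $w$ satisfies
\begin{equation}\label{eq:lyap}
w\ge1,\qquad Sw\le Cw .
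\end{equation}
Induction gives $y^+(t)\le Tw\,((1+C)^rt)^m/m!$ for all $m$ and $t\le T$, so $y^+=0$ for every $r$. The choice $w=\one$ covers graphons, mean aggregation, finite graphs and graphs of bounded degree. The choice $w_v=\max\{1,\sqrt{d_v}\}$ covers $A_\alpha$ for $\alpha\ge1/2$.

\subsection{Trajectory-Wise Convergence}

Our main theorem answers the Question. A subscript $n$ denotes the solution on $\G_n$.

\begin{theorem}[Inheritance, proof in Appendices~\ref{app:conv} and~\ref{app:div}]\label{thm:main}
Let $\G_n\to\G$ layer-wise.
\begin{enumerate}
\item[(i)] Suppose that $\G$ is not $r$-explosive and that $(\G_n,Z_n)\to(\G,Z)$ layer-wise. Then for every $r$-hop GNDE and every observable,
\[
\avg{\Phi(X_n)}\longrightarrow\avg{\Phi(X)}\quad\text{in probability.}
\]
The same holds if $X_n$ is replaced by its piecewise linear Euler approximation with any step sizes $h_n\to0$. The convergence is uniform over any family $f_\theta$, with $\theta$ in a compact metric space, that satisfies AS0 and AS1 with $(t,\theta)$ in place of $t$.

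\item[(ii)] Suppose that $\G$ is $r$-explosive, and put $c_0:=\frac12\avg{y^+(T/2)}>0$. There are functions $a_0,a_1,b_0,b_1\in C^\infty([0,T])$ and indices $n_1<n_2<\cdots$ such that the scalar GNDE
\begin{equation}\label{eq:counter}
x'=\sigma\Big(Mx+\big(a_0(t)g-b_0(t)\big)_+-\big(a_1(t)g-b_1(t)\big)_+\Big),\qquad x(0)=0,
\end{equation}
satisfies $(-1)^j\avg{x_{n_j}(T)}>c_0$ with probability at least $1-2^{1-j}$, for every $j$.

\item[(iii)] Suppose that $\G$ is $r$-explosive. There are constants $\delta_n\to0$ such that the solutions of $x'=\tanh(Mx)$ with $x_n(0)=\delta_n\one$ satisfy $\avg{x_n(T)}>c_0$ with probability tending to one.
\end{enumerate}
Thus all $r$-hop GNDEs inherit size transferability if and only if $\G$ is not $r$-explosive.
\end{theorem}

\paragraph{Discussion}
Part (i) is convergence of the empirical law of whole trajectories. It needs no bound on the degrees or on the norms of the shifts.

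In part (ii) neither the graphs nor the inputs are perturbed. One model gives opposite answers on arbitrarily large graphs of the given sequence, although every finite stack of its blocks converges. The model belongs to the class studied by \citet{ykt}. To see this, use a constant input channel, write $x$ as the difference of two channels, and use $\sigma(a)=(a+1)_+-(a-1)_+-1$. Then \eqref{eq:counter} is generated by a three-layer ReLU spectral GCN with smooth filters of degrees $r,0,0$.

Part (iii) shows that explosion also affects a model with one feature and a constant filter. Its output is zero for zero input, but stays of order one for inputs that tend to zero uniformly.

\subsection{Sharp Thresholds on Sparse Graphs}

\subsubsection{Deterministic Graphs}

\begin{theorem}[Series test, proof in Appendix~\ref{app:tree}]\label{thm:tree}
Let $G$ be an infinite, connected, locally finite graph with root $o$ and shift $S=A$. Let $\Delta_R$ be the largest degree of a node in $\Ball(o,R)$, and consider
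\begin{equation}\label{eq:series}
\sum_{R\ge1}\frac{\log\Delta_R}{\Delta_R^{\,r/2}} .
\end{equation}
\begin{enumerate}
\item[(i)] If the series converges, then $y_v^+(t)>0$ for every node $v$ and every $t>0$.
\item[(ii)] If the series diverges and $G$ is a tree with $|\Ball(o,R)|\le b^R$ for some $b$ and all $R$, then $y^+=0$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion}
The term in \eqref{eq:series} is, up to constants, the time per edge at distance $R$ from the root. If $\Delta_R^{r/2}$ is of order $R(\log R)^\beta$, a tree of at most exponential growth explodes exactly when $\beta>2$.

\subsubsection{Random Graphs}

Let $D$ be a random nonnegative integer with $0<\E D<\infty$, and let $\Prob(D^*=k)=k\,\Prob(D=k)/\E D$. In the tree $\mathrm{UGW}(D)$, the degree of the root is distributed as $D$, and the other degrees are independent copies of $D^*$. This tree is the local weak limit in probability of configuration models whose degrees converge to $D$ in law and in mean. For $D$ Poisson with mean $c$, it is the limit of the Erd\H{o}s--R\'enyi graphs $G(n,c/n)$ \citep{hofstad}. These convergences persist when i.i.d.\ features are added \citep{lrw}. The tree is \emph{supercritical} if $\E D^*>2$.

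\begin{theorem}[Degree test, proof in Appendix~\ref{app:tree}]\label{thm:gw}
Let $\mathrm{UGW}(D)$ be supercritical, and define
\[
\mathcal I_r:=\sum_{k\ge2}\frac{\log k}{k^{1+r/2}}\,\log\frac1{\Prob(D\ge k)}\in[0,\infty].
\]
\begin{enumerate}
\item[(i)] Let $S=A$. If $\mathcal I_r<\infty$, then $\mathrm{UGW}(D)$ is $r$-explosive. If $\mathcal I_r=\infty$ and $\E D^2<\infty$, then it is not.
\item[(ii)] Let $S=A_\alpha$. Suppose that $\E D^2<\infty$ and that $\Prob(D\ge k)\ge k^{-a}$ for some $a$ and all large $k$. Then $\mathrm{UGW}(D)$ is $r$-explosive if and only if $\alpha<1/2$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion}
The quantity $\log(1/\Prob(D\ge k))$ is of order $k\log k$ for the Poisson law, $k^\gamma$ for a tail $e^{-k^\gamma}$, and $\log k$ for a power law. So $\mathcal I_r$ diverges exactly for $r\le2$, for $r\le2\gamma$, and for no $r$, respectively. With Theorem~\ref{thm:main}, this gives Table~\ref{tab}. The criterion does not involve the horizon $T$.

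\subsection{Convergence Rates}

\begin{theorem}[Erd\H{o}s--R\'enyi graphs, proof in Appendix~\ref{app:er}]\label{thm:er}
Let $\G_n=G(n,c/n)$ with $c>1$ and $S=A$.
\begin{enumerate}
\item[(i)] Let $r\le2$, and let the features be bounded, i.i.d.\ and independent of the graph. For every $r$-hop GNDE and every observable there is a constant $C$ such that, for all large $n$,
\[
\E\big|\avg{\Phi(X_n)}-\avg{\Phi(X)}\big|^2\le n^{-1+C/\log\log n},
\]
where $X$ is the solution on the Poisson tree.
\item[(ii)] Let $r\ge3$ and consider $x'=\tanh(Mx)$. There is $c_1>0$ such that, for every $a>0$, the following holds with probability tending to one. For every node $u$ of the giant component, the input that equals $n^{-a}$ at $u$ and zero elsewhere gives $\avg{x_n(T)}\ge c_1$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion}
By part (i), the root-mean-square transfer error between sizes $n_1\le n_2$ is at most $n_1^{-1/2+o(1)}$. The exponent is optimal, since an average of the input features already fluctuates at order $n_1^{-1/2}$. Part (ii) holds for every $T>0$, although a typical node is at distance of order $\log n$ from $u$.

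\section{Implications and Future Work}

\paragraph{Transfer of training}
Labels can be stored as features with zero velocity, so a bounded Lipschitz loss is an observable. Without explosion, the losses converge uniformly over compact parameter sets. A near-minimizer on one sufficiently large graph is then a near-minimizer on any later graph of the sequence, with high probability.

\paragraph{Two-scale convergence of discretized GNDEs}
Without explosion, Euler's method converges with no relation between the step size and the graph size. With explosion, the two limits cannot be exchanged in general. For each fixed step size the Euler scheme for \eqref{eq:counter} converges as $n\to\infty$, whereas the exact solutions do not.

\paragraph{Future Directions}
Our dichotomy concerns the class of all $r$-hop GNDEs, and a particular model may converge despite explosion. The oscillating example uses time-varying filters adapted to the graph sequence. We do not know whether a spectral GCN with constant filters and i.i.d.\ inputs can fail to converge. Other open cases are signed shifts, unbounded velocity fields, and the explicit degree test when $\E D^2=\mathcal I_r=\infty$. Finally, our results are asymptotic, and we have not measured the graph sizes at which explosion becomes visible.

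\appendix

\section{Proof of Theorem~\ref{thm:wp}}\label{app:wp}

Each $M(v,\cdot)$ is a finite measure, so $M$ commutes with bounded pointwise limits. We use this throughout. For nonnegative $y$, define the monotone operator
\[
(Py)(t):=\int_0^t1\wedge My(s)\,ds,
\]
and set $y^0(t):=t\one$ and $y^{m+1}:=Py^m$.

\begin{lemma}\label{lem:max}
The iterates $y^m$ decrease to a solution $y^+$ of \eqref{eq:test} with the following properties.
\begin{enumerate}
\item[(a)] If $0\le y\le Py$ on $[0,\tau]$, then $y\le y^+$ on $[0,\tau]$.
\item[(b)] $y^+(s)\le(s/t)\,y^+(t)$ for $0\le s\le t$ and $t>0$.
\item[(c)] The set $\Omega_*=\{v:y_v^+(t)=0\}$ does not depend on $t>0$, and $S(v,\Omega\setminus\Omega_*)=0$ for $v\in\Omega_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $y^1\le y^0$, the iterates decrease, and their limit is a fixed point of $P$. If $y\le Py$, then $y\le y^0$, and by induction $y\le y^m$ for all $m$. This proves (a). The function $y^+$ is nondecreasing in time, hence so is its derivative $1\wedge My^+$. Thus $y^+$ is convex in time, which proves (b).

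For (c), let $\Omega_t:=\{v:y_v^+(t)=0\}$ and $v\in\Omega_t$. Then $(My^+(s))_v=0$ for $s<t$, and also for $s=t$ by continuity. Since $M\ge S$, we get $S(v,\Omega\setminus\Omega_t)=0$. It follows that $y(s):=\one_{\Omega_t}y^+(t+s)$ satisfies $y\le Py$. By (a), $y(t)\le y^+(t)$, and the latter vanishes on $\Omega_t$. Hence $\Omega_{2t}=\Omega_t$. As $\Omega_t$ is monotone in $t$, it is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Let $(QU)(t):=Z+\int_0^tf(s,U(s))\,ds$ be the Picard operator. If $|U(t)-V(t)|\le Lt$, then \eqref{eq:lip} and induction give
\begin{equation}\label{eq:picard}
|Q^mU(t)-Q^mV(t)|\le y^m(Lt).
\end{equation}
Take $U=Z$ and $V=Q^kZ$. At each node of $\Omega_*$, the sequence $Q^mZ$ is then Cauchy uniformly in time. By Lemma~\ref{lem:max}(c) and \eqref{eq:lip}, its limit solves \eqref{eq:gnde} on $\Omega_*$. Applying \eqref{eq:picard} to two solutions gives uniqueness. For the second assertion, note that $0$ and $y^+$ both solve $x'=\sigma(Mx)$, $x(0)=0$.
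\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:conv}

We first show that finitely many Picard steps always transfer, whether or not the limit is explosive.

\begin{lemma}\label{lem:picard}
Let $(\G_n,Z_n)\to(\G,Z)$ layer-wise, and let $\gamma:[0,T]\to\R^F$ be Lipschitz. For every GNDE, every $m\ge1$ and every observable,
\[
\avg{\Phi(Q^m(Z_n+\gamma))}\longrightarrow\avg{\Phi(Q^m(Z+\gamma))}\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Take a uniform grid of step $h$ in $[0,T]$, and let $\underline s$ be the last grid point not exceeding $s$. On any of the graphs, put $U^k:=Q^k(Z+\gamma)$, $\widehat U^0:=U^0$ and
\[
\widehat U^{k+1}(t):=Z+\int_0^tf\big(\underline s,\widehat U^k(\underline s)\big)\,ds .
\]
The grid values of $\widehat U^m$ are computed by finitely many blocks, and $\widehat U^m$ interpolates them linearly. So $\Phi(\widehat U^m)$ is a GNN, and its average converges.

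Let $\eta:=(B+\operatorname{Lip}\gamma)h+\omega(h)$. By \eqref{eq:lip}, $\sup_t|U^k-\widehat U^k|\le E^k$, where
\[
E^0:=0,\qquad E^{k+1}:=LT\,\sigma\big(M(E^k+\eta)\big).
\]
The function $E^m$ is also a GNN, so its average on $\G_n$ converges to its average on $\G$. The latter tends to zero as $h\to0$, by dominated convergence. Let $n\to\infty$ and then $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By \eqref{eq:picard}, $\sup_t|X-Q^mZ|\le y^m(LT)$, both on $\G_n$ and on $\Omega_*$. Hence
\[
|\avg{\Phi(X_n)}-\avg{\Phi(X)}|\le|\avg{\Phi(Q^mZ_n)}-\avg{\Phi(Q^mZ)}|+\operatorname{Lip}(\Phi)\big(\avg{y_n^m(LT)}+\avg{y^m(LT)}\big).
\]
The first term tends to zero by Lemma~\ref{lem:picard}. The same lemma, for the field $\sigma(Mx)$ on $[0,LT]$ with zero input and $\gamma(t)=t$, gives $\avg{y_n^m(LT)}\to\avg{y^m(LT)}$. This limit decreases to $\avg{y^+(LT)}=0$ as $m\to\infty$, which proves the first claim.

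For the other claims, let $\eta>0$, $y^{0,\eta}:=y^0$ and $y^{m+1,\eta}:=P(y^{m,\eta}+\eta)$. By induction on $m$,
\begin{equation}\label{eq:perturb}
0\le\delta(t)\le L\int_0^t1\wedge M(\delta(s)+\eta)\,ds\ \text{ on }[0,T]\quad\Longrightarrow\quad\delta(t)\le y^{m,\eta}(Lt).
\end{equation}
Fix $\epsilon>0$. Since $y^{m,\eta}\downarrow y^m$ as $\eta\downarrow0$, we can choose $m$ and $\eta$ with $\avg{y^{m,\eta}(LT)}<\epsilon$. By Lemma~\ref{lem:picard}, the same bound holds on $\G_n$ with probability tending to one.

By \eqref{eq:lip}, the distance between a solution and its Euler approximation satisfies the hypothesis of \eqref{eq:perturb} once $Bh+\omega(h)\le\eta$. So does the distance between the solutions for $\theta$ and $\theta'$ once $\omega(\dist(\theta,\theta'))\le\eta$. In both cases the averages of $\Phi$ differ by at most $\operatorname{Lip}(\Phi)\,\epsilon$, simultaneously for all such $h,\theta,\theta'$. Apply the first claim to a finite net of parameters, and let $\epsilon\to0$.
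\end{proof}

\section{Stability Analysis and Proof of Theorem~\ref{thm:main}(ii), (iii)}\label{app:div}

On an explosive graph, a negative signal may also arrive from infinity. The next lemma shows that it cannot disturb a positive explosion that has already begun.

\begin{lemma}[Stability of the maximal solution]\label{lem:stable}
Let $x$ be any solution of $x'=\sigma(Mx)$ on $[0,\tau]$, on any kernel graph, with bounded initial value.
\begin{enumerate}
\item[(a)] If $x(0)\ge y^+(a)$ for some $a>0$, then $x(t)\ge y^+(a+t)$ on $[0,\tau]$.
\item[(b)] Suppose that $x\ge0$, and that there are $K$ and $\eta>0$ with $x_v(0)\ge\eta$ whenever $g_v>K$. Then $x(t)\ge y^+(t)$ on $[0,\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat $t\le\tau\wedge a/4$, because the argument can then be repeated with a larger $a$. Let $\delta(t):=(y^+(a+t)-x(t))_+$. Then $\delta(0)=0$ and
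\[
\delta'\le\big(\sigma(My^+(a+t))-\sigma(Mx)\big)_+\le2\wedge M\delta .
\]
Thus $\delta/2\le P(\delta/2)$. Lemma~\ref{lem:max}(a) and (b) give
\[
\delta(t)\le2y^+(t)\le\tfrac12y^+(a),\qquad\text{and so}\qquad x(t)\ge y^+(a+t)-\delta(t)\ge\tfrac12y^+(a).
\]
Set $w(t):=y^+(t)+\delta(t)/4$. We claim that $w'\le1\wedge Mw$ at every node $v$.

If $(My^+(a))_v>2$, then $(Mx)_v>1$ throughout the interval. So $x_v'=1$ and $\delta_v=0$, and the claim follows from $w\ge y^+$. If $(My^+(a))_v\le2$, then $(My^+(t))_v\le1/2$ by Lemma~\ref{lem:max}(b), and
\[
w_v'\le(My^+(t))_v+\tfrac12\wedge\tfrac14(M\delta)_v\le1\wedge(Mw)_v .
\]
This proves the claim. Lemma~\ref{lem:max}(a) now gives $w\le y^+$, that is, $\delta=0$.

(b) Since $x\ge0$, it is nondecreasing in time. For $t\le\tau\wedge\eta$ we have $y^+(t)\le\eta$, so $\delta:=(y^+-x)_+$ vanishes on $\{g>K\}$. At the other nodes, $\delta'\le M\delta\le K\sup_u\delta_u$. Induction gives $\delta(t)\le\eta(Kt)^m/m!$ for all $m$, so $\delta=0$ up to time $\tau\wedge\eta$. From then on, apply (a) with $a=\eta$.
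\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We add weak pulses of alternating sign. Earlier pulses act only at nodes with larger $g$, so a finite graph misses the earliest ones. The first pulse that it feels will determine the sign of its output.

\emph{Step 1: minimal solutions.} On $\G$, consider $x'=\sigma(Mx+q)$ on $[t_*,T]$, with a measurable forcing $q$ and bounded data $x(t_*)=\xi$. The Picard operator is monotone. Its iterates, started from $\xi-(t-t_*)$, increase to a solution, which we call \emph{minimal}. Any solution with data at least $\xi$ and forcing at least $q$ dominates every iterate, and hence the minimal solution.

\emph{Step 2: weak pulses do not reverse an explosion.} Let $t_j:=4^{-j}T$ for $j\ge0$, and $J_j:=[t_j,2t_j]$ for $j\ge1$. Call $(\epsilon_1,\dots,\epsilon_j)$ \emph{admissible} if the minimal solution of
\[
x'=\sigma\Big(Mx-g\sum_{i\le j}\epsilon_i\one_{J_i}(t)\Big)\ \text{ on }[t_j,T],\qquad x(t_j)=y^+(t_j/2),
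\]
satisfies $\avg{x(T)}>c_0$. The empty tuple is admissible by the definition of $c_0$.

Suppose that $(\epsilon_1,\dots,\epsilon_{j-1})$ is admissible, and first take $\epsilon_j=0$. There is no forcing between $t_j$ and $t_{j-1}=4t_j$. So Lemma~\ref{lem:stable}(a) gives $x(t_{j-1})\ge y^+(7t_j/2)\ge y^+(t_{j-1}/2)$, and Step 1 gives $\avg{x(T)}>c_0$. Some finite Picard iterate then has mean greater than $c_0$ at time $T$. This mean is continuous in $\epsilon_j$ by dominated convergence. Therefore $(\epsilon_1,\dots,\epsilon_j)$ is admissible for all sufficiently small $\epsilon_j>0$.

\emph{Step 3: the first pulse determines the sign.} Fix nonzero smooth functions $0\le\beta_i\le1$ supported in $J_i$. Take an admissible tuple of positive numbers and any thresholds $k_i\ge1$, and put
\[
q^{(j)}(t):=\sum_{i\le j}(-1)^i\epsilon_i\beta_i(t)(g-k_i)_+ .
\]
The field $\sigma(Mx+q^{(j)})$ satisfies AS0 and AS1, since a block can compute $g=M\one$ in a second channel. Let $x_n^{(j)}$ be its solution on $\G_n$ with zero input. We claim that
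\begin{equation}\label{eq:sign}
\Prob\big((-1)^j\avg{x_n^{(j)}(T)}>c_0\big)\longrightarrow1\qquad(n\to\infty).
\end{equation}
The argument will not use the signs of the pulses with $i<j$. After replacing $x$ by $-x$ if necessary, we may therefore assume that pulse $j$ is positive.

Let $\gamma(t):=-(t-t_{j-1})_+$. The forcing is nonnegative on $[0,t_{j-1}]$, and $\sigma\ge-1$, so $Q\gamma\ge\gamma$. Thus the iterates $Q^m\gamma$ increase. On $\G_n$ they converge to the unique solution $x_n^{(j)}$. On $\G$ they converge to a solution $x$ that is nonnegative on $[0,t_{j-1}]$. At every node with $g_v>k_j+1$, this solution satisfies
\[
x_v(2t_j)\ge\int_{J_j}\sigma(\epsilon_j\beta_j(t))\,dt>0 .
\]
There is no forcing on $[2t_j,t_{j-1}]$, so Lemma~\ref{lem:stable}(b) gives $x(t_{j-1})\ge y^+(2t_j)=y^+(t_{j-1}/2)$. After time $t_{j-1}$, the forcing is at least $-g\sum_{i<j}\epsilon_i\one_{J_i}$. By Step 1 and the admissibility of $(\epsilon_1,\dots,\epsilon_{j-1})$, which our inductive choice below guarantees, $\avg{x(T)}>c_0$. Hence $\avg{Q^m\gamma(T)}>c_0$ on $\G$ for some $m$. Since $x_n^{(j)}\ge Q^m\gamma$ on $\G_n$, Lemma~\ref{lem:picard} proves \eqref{eq:sign}.

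\emph{Step 4: choice of the parameters.} Start with $k_1=1$. Given $k_j$, make the following choices in order.
\begin{itemize}
\item By Step 2, choose $\epsilon_j>0$ so that $(\epsilon_1,\dots,\epsilon_j)$ is admissible and $\epsilon_jk_j\|\beta_j\|_{C^j}\le2^{-j}$.
\item Choose $n_j>n_{j-1}$ so that the probability in \eqref{eq:sign} is at least $1-2^{-j}$ for $n=n_j$.
\item Choose $k_{j+1}>k_j$ so that $\max_vg_v\le k_{j+1}$ on $\G_{n_j}$ with probability at least $1-2^{-j}$.
\end{itemize}
For $i\in\{0,1\}$, let $a_i:=\sum\epsilon_j\beta_j$ and $b_i:=\sum\epsilon_jk_j\beta_j$, with both sums over $j\equiv i\pmod2$. These series converge in every $C^k$ norm. The supports of the $\beta_j$ are disjoint, so the forcing in \eqref{eq:counter} is the sum of all the pulses. When $\max_vg_v\le k_{j+1}$, it equals $q^{(j)}$, and then $x_{n_j}=x_{n_j}^{(j)}$. A union bound completes the proof.
\end{proof}

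\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Fix $\delta>0$ and take the input $\delta\one$. We have $\tanh a\ge\frac12(1\wedge a)$ for $a\ge0$, so $w_n(t):=x_n(2t)$ satisfies $w_n'\ge1\wedge Mw_n$. Hence $w_n$ dominates the Picard iterates of $w'=\sigma(Mw)$, $w(0)=\delta\one$, started from the constant $\delta$. On $\G$ these iterates increase to a solution, which dominates $y^+$ by Lemma~\ref{lem:stable}(b). So some iterate has mean greater than $c_0$ at time $T/2$. By Lemma~\ref{lem:picard}, $\Prob(\avg{x_n(T)}>c_0)\to1$. This holds for every fixed $\delta$, and therefore for some sequence $\delta_n\to0$.
\end{proof}

\section{Proof of Theorems~\ref{thm:tree} and~\ref{thm:gw}}\label{app:tree}

We need two estimates on the speed of propagation. For the first, let $S$ be given by symmetric positive weights on the edges of a locally finite simple graph, and let $y\ge0$ satisfy $y'\ge1\wedge My$. A node $v$ is \emph{saturated} at time $t$ if $(My(t))_v\ge1$. Since $y$ is nondecreasing, a saturated node stays saturated.

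\begin{lemma}[Relay through a hub]\label{lem:relay}
Let $u,v$ be nodes and let $N\ge\dist(u,v)+1$ be an integer. Suppose that all edges within $\Ball(u,N)$ have weight at least $\rho\in(0,1]$, and that
\[
\max\{e,N\}\le\lambda\le\Big(\sum_wS_{vw}^2\Big)^{r/2}.
\]
If $u$ is saturated at time $t$, or if $y_u(t)\ge\lambda^{-N}$, then $v$ is saturated at time $t+4N\lambda^{-1}\log(\lambda/\rho)$.
\end{lemma}

\begin{proof}
In both cases $y_u\ge\lambda^{-N}$ from time $t+1/\lambda$ on. Since $M\ge S$, we can integrate along a shortest path. After a further time $s\le1$, a node at distance $i\le N$ from $u$ has value at least $\lambda^{-N}(\rho s)^i/i!$. Take $s=N/\lambda$ and use $i!\le N^i$. This gives $y\ge(\rho/\lambda)^{2N}$ at $v$ and at all its neighbors.

Let $\nu:=(\sum_wS_{vw}^2)^{1/2}$, and define $p_v:=1$ and $p_w:=S_{vw}/\nu$ for $w\ne v$. Then $0\le p\le1$ and $Sp\ge\nu p$, so $Mp\ge\lambda p$. Let $a(t)$ be the minimum of $y_w(t)/p_w$ over the support of $p$. Since $y\ge ap$,
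\[
y_w'\ge1\wedge\lambda ap_w\ge p_w(1\wedge\lambda a),\qquad\text{and so}\qquad a'\ge1\wedge\lambda a .
\]
Starting from $a\ge(\rho/\lambda)^{2N}$, we reach $\lambda a\ge1$ within time $2N\lambda^{-1}\log(\lambda/\rho)$. At that point $(My)_v\ge\lambda a\ge1$. The three waiting times add up to at most the stated bound.
\end{proof}

\begin{lemma}[Cascade]\label{lem:cascade}
Suppose that the graph is connected and has nodes $v_j$, $j\ge j_0$, such that Lemma~\ref{lem:relay} applies to $(u,v)=(v_{j+1},v_j)$ with parameters $N_j,\rho_j,\lambda_j$. If
\[
t_*:=\sum_j4N_j\lambda_j^{-1}\log(\lambda_j/\rho_j)<\infty,
\]
then $y^+(t)>0$ at every node for all $t>0$.
\end{lemma}

\begin{proof}
For $\eta>0$, the iterates of $y\mapsto\eta+Py$, started from $\eta+t$, decrease to a fixed point $w^\eta$. As $\eta\downarrow0$, $w^\eta$ decreases to a fixed point of $P$, which is at most $y^+$.

The finiteness of $t_*$ forces $\lambda_j\to\infty$, and hence $(S\one)_{v_j}\to\infty$. So for each $\eta$, the node $v_j$ is saturated for $w^\eta$ at time zero when $j$ is large. Repeated use of Lemma~\ref{lem:relay} shows that $v_{j_0}$ is saturated at time $t_*$. Thus $w^\eta_{v_{j_0}}(t_*+1)\ge1$ for all $\eta$, and so $v_{j_0}\notin\Omega_*$. By Lemma~\ref{lem:max}(c) and connectedness, $\Omega_*$ is empty.
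\end{proof}

The second estimate shows that on a tree no faster propagation is possible.

\begin{lemma}[Locality on trees]\label{lem:local}
Let $S=A$, $R>r$ and $z\ge1$. Suppose that $\Ball:=\Ball(v,R)$ induces a tree in which, with $v$ as the root, each node has at most $z^2$ children. Let $\delta$ be Lipschitz in time, with $0\le\delta\le H$ on $\Ball$ and $\delta'\le LM\delta$ on $\Ball(v,R-r)$ during $[t,t+s]$. Then
\[
\delta_v(t+s)\le e^{L(3z)^rs}\,|\Ball|\,\Big(\max_{u\in\Ball}\delta_u(t)+Hz^{r-R}\Big).
\]
\end{lemma}

\begin{proof}
Let $w^{(k)}_u:=z^{-\dist(u,v)}$ on $\Ball(v,k)$, and $w^{(k)}_u:=0$ elsewhere. The parent of a node has $z$ times its weight, and its children together have at most $z$ times its weight. So $(I+A)w^{(k)}\le3z\,w^{(k+1)}$ for $k<R$, and hence $Mw^{(R-r)}\le(3z)^rw^{(R)}$. Put $V:=\sum_uw_u^{(R-r)}\delta_u$. By the symmetry of $M$,
\[
V'\le L(3z)^r\sum_uw_u^{(R)}\delta_u\le L(3z)^r\big(V+H|\Ball|z^{r-R}\big).
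\]
Apply Gr\"onwall's inequality, and use $\delta_v\le V\le|\Ball|\max_{\Ball}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
If the degrees are bounded, the series diverges and $y^+=0$ by \eqref{eq:lyap}. So assume $\Delta_R\to\infty$. The terms of \eqref{eq:series} are then eventually nonincreasing. By Cauchy condensation, the series converges if and only if
\begin{equation}\label{eq:dyadic}
\sum_j2^j\,\Delta_{2^j}^{-r/2}\log\Delta_{2^j}<\infty .
\end{equation}

(i) Choose $v_j\in\Ball(o,2^j)$ of degree $\Delta_{2^j}$, and put $N_j=2^{j+2}$, $\rho_j=1$ and $\lambda_j=\Delta_{2^j}^{r/2}$. By \eqref{eq:dyadic}, $\lambda_j\ge N_j$ for large $j$, and Lemma~\ref{lem:cascade} applies.

(ii) Put
\[
R_j:=2^j,\qquad z_j:=\Delta_{R_{j+1}}^{1/2},\qquad\epsilon_j:=z_j^{-R_j/2},\qquad\tau_j:=\frac{R_j\log z_j}{4(3z_j)^r}.
\]
Since \eqref{eq:dyadic} fails, $\sum_j\tau_j=\infty$. Suppose that $y^+(t)\le\epsilon_{j+1}$ on $\Ball(o,R_{j+1})$, and note that $\epsilon_{j+1}\le z_j^{-R_j}$. Let $v\in\Ball(o,R_j)$, $s\le\tau_j$ and $t+s\le T$. Lemma~\ref{lem:local}, with $R=R_j$, $z=z_j$, $L=1$ and $H=T$, gives
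\[
y_v^+(t+s)\le z_j^{R_j/4}\,b^{2R_j}\,(1+Tz_j^r)\,z_j^{-R_j}\le\epsilon_j .
\]
The last inequality holds for all $j\ge j_0$, with $j_0$ independent of $t$, because $z_j\to\infty$.

Fix $j\ge j_0$ and choose $J$ with $\tau_j+\dots+\tau_J\ge T$. At time zero, $y^+\le\epsilon_{J+1}$ everywhere. Apply the estimate at the scales $J,J-1,\dots,j$ in turn. This gives $y^+(T)\le\epsilon_j$ on $\Ball(o,R_j)$. Now let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gw}]
If $D$ is bounded, then $\mathcal I_r=\infty$ and \eqref{eq:lyap} applies. So let $D$ be unbounded. Put
\[
p(k):=\Prob(D\ge k),\qquad\kappa(x):=\max\{k:p(k)\ge e^{-x}\},\qquad\psi(k):=k^{-r/2}\log k .
\]
For large $k$, the difference $\psi(k)-\psi(k+1)$ is positive and of order $k^{-1-r/2}\log k$. For $\beta>0$, the number of $R\ge1$ with $\kappa(\beta R)\le k$ is $\beta^{-1}\log(1/p(k+1))+O(1)$. Write $\psi$ as the sum of its differences and exchange the order of summation. This shows that, for every $\beta>0$,
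\begin{equation}\label{eq:cake}
\sum_{R\text{ large}}\psi(\kappa(\beta R))<\infty\quad\Longleftrightarrow\quad\mathcal I_r<\infty .
\end{equation}
Size biasing increases tail probabilities, so $\Prob(D^*\ge k)\ge p(k)$. If $\E D^2<\infty$, the Cauchy--Schwarz inequality also gives $\Prob(D^*\ge k)\le C\sqrt{p(k)}$.

\emph{Lower bound on the degrees.} Truncate the offspring law so that it is bounded and still has mean greater than one. The normalized generation sizes of the truncated tree form an $L^2$-bounded martingale. So there are $\beta>0$ and an event $\mathcal E$ of positive probability on which generation $R$ has at least $e^{2\beta R}$ nodes for all large $R$. Given that generation $R$ has this many nodes, the probability that none of them has degree at least $\kappa(\beta R)$ is at most $\exp(-e^{\beta R})$. By the Borel--Cantelli lemma, almost surely on $\mathcal E$,
\begin{equation}\label{eq:hubs}
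\Delta_R\ge\kappa(\beta R)\quad\text{for all large }R .
\end{equation}
If $\mathcal I_r<\infty$, then \eqref{eq:cake} and Theorem~\ref{thm:tree}(i) give $y_o^+(T)>0$ on $\mathcal E$.

\emph{Upper bound on the degrees.} Let $\E D^2<\infty$. Then $\E|\Ball(o,R)|\le C^R$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $|\Ball(o,R)|\le b^R$ for all $R$, with a random $b<\infty$. A union bound gives
\[
\Prob\big(\Delta_R>\kappa(\beta'R)\big)\le C^{R+1}e^{-\beta'R/2},
\]
which is summable for large $\beta'$. Hence $\Delta_R\le\kappa(\beta'R)$ for all large $R$, almost surely. If $\mathcal I_r=\infty$, then \eqref{eq:cake} shows that \eqref{eq:series} diverges whenever the tree is infinite. So $y^+=0$ almost surely, by Theorem~\ref{thm:tree}(ii) for infinite trees and by \eqref{eq:lyap} for finite ones. This proves (i).

\emph{Partial normalization.} The case $\alpha\ge1/2$ follows from \eqref{eq:lyap}, so let $\alpha<1/2$. Choose $K$ with $\Prob(D^*>K)\le1/4$. Given the degree of a node, Markov's inequality shows that with probability at least $1/2$, at least half of its children have degree at most $K$. These events are independent for the nodes of one generation. We repeat the argument for \eqref{eq:hubs}. Almost surely on $\mathcal E$, for all large $j$, generation $2^j$ contains such a node $v_j$ of degree $d\ge\kappa(\beta2^j)\ge e^{\beta2^j/a}-1$. Then, for some $\zeta>0$ and all large $j$,
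\[
\sum_wS_{v_jw}^2\ge\tfrac12(d-1)(dK)^{-2\alpha}\ge e^{2\zeta2^j}.
\]
Take $\lambda_j=e^{\zeta2^j}$ and $N_j=2^{j+2}$. The ball $\Ball(v_{j+1},N_j)$ lies in $\Ball(o,6\cdot2^j)$, where all degrees are at most $b^{7\cdot2^j}$. We may therefore take $\rho_j=b^{-7\cdot2^j}$. The relay times are $O(4^je^{-\zeta2^j})$, and Lemma~\ref{lem:cascade} proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:er}}\label{app:er}

We use two standard facts about $G(n,c/n)$. Constants $C$ do not depend on $n$ or $R$.

\begin{itemize}
\item[(F1)] Let $R\ge1$. The balls of radius $R$ around two independent uniform nodes can be coupled with two independent Poisson trees cut at depth $R$, so that with probability at least $1-C^R/n$ the balls are disjoint and equal to the trees.
\item[(F2)] For $c>1$, with probability tending to one, the giant component has diameter at most $C\log n$ \citep{fr}. Its share of the nodes tends in probability to the survival probability of the Poisson tree \citep{hofstad}.
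\end{itemize}

Fact (F1) follows from breadth-first exploration. When $m$ nodes have been found, the number of new neighbors of the next node is binomial with parameters $n-m$ and $c/n$. This law is within total variation distance $c(m+c)/n$ of the Poisson law. Each unexamined pair of found nodes is an edge with probability $c/n$. So the failure probability is at most $C/n$ times the second moment of the total size of the two trees, and this moment is at most $C^R$. When the coupling succeeds, i.i.d.\ features can be coupled as well.

By (F2) and local convergence, for any $k_n\to\infty$, only a vanishing fraction of the nodes lie outside the giant in components of size at least $k_n$.

\begin{proof}[Proof of (i)]
The limit solution exists by Theorems~\ref{thm:wp} and~\ref{thm:gw}. Let $R:=\lceil3\log n/\log\log n\rceil$, so that $1/R!\le R^{-R/2}\le1/n$ for large $n$. For a node $v$, let $X^{[v]}$ solve the GNDE on the subgraph induced by $\Ball(v,R)$. The velocity fields of this subgraph and of the whole graph agree on $\Ball(v,R-r)$. Hence $\delta:=|X-X^{[v]}|$ satisfies $\delta'\le LM\delta$ there, with $\delta(0)=0$ and $\delta\le LT$.

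Suppose that the ball is a tree in which every node has at most $R$ children. Apply Lemma~\ref{lem:local} with $z=\sqrt R$. Since $r\le2$, we have $(3z)^r\le9R$, and so
\[
\sup_{t\le T}|X_v(t)-X_v^{[v]}(t)|\le C^R\,|\Ball(v,R)|\,R^{-R/2}.
\]
In the Poisson tree, the expected size of the ball is at most $C^R$. The probability that one of its nodes has more than $R$ children is at most $C^R/R!$. Together with (F1), this gives
\begin{equation}\label{eq:trunc}
\E\big|\Phi(X_v)-\Phi(X_v^{[v]})\big|\le C^R/n,
\end{equation}
both for the root of the tree and for a uniform node of $\G_n$.

Let $\bar\Phi:=\avg{\Phi(X)}$, and let $u,v$ be independent uniform nodes of $\G_n$. Then
\[
\E\big|\avg{\Phi(X_n)}-\bar\Phi\big|^2=\E\big[(\Phi(X_{n,u})-\bar\Phi)(\Phi(X_{n,v})-\bar\Phi)\big].
\]
By \eqref{eq:trunc} and (F1), we may replace the two trajectories by the root trajectories of two independent infinite-depth Poisson trees, at a cost of $C^R/n$. The resulting expectation is zero. Finally, $C^R\le n^{C'/\log\log n}$.
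\end{proof}

\begin{proof}[Proof of (ii)]
As before, $w(t):=x_n(2t)$ is nonnegative and satisfies $w'\ge1\wedge Mw$. Let $\mathcal H_j$ be the event that $\Ball(o,2^j)$ contains a node $v_j$ of degree at least $2^{0.8j}$. Since $r\ge3$, Lemma~\ref{lem:relay} applies to $(v_{j+1},v_j)$ for large $j$, with $N_j=2^{j+2}$, $\rho=1$ and $\lambda_j=2^{1.2j}$. The relay time is $\tau_j=O(j2^{-0.2j})$.

For the Poisson law, $\kappa(x)\ge x^{0.9}$ for large $x$. By \eqref{eq:hubs}, we can therefore fix $j_0$ so large that $\sum_{j\ge j_0}\tau_j\le T/8$ and that $\bigcap_{j\ge j_0}\mathcal H_j$ has probability $q>0$ in the Poisson tree.

Define $J$ by $2^J\le\log n/\log\log n<2^{J+1}$. Call a node $o$ of $\G_n$ \emph{good} if $\mathcal H_j$ holds for all $j_0\le j\le J$. This depends only on $\Ball(o,2^J+1)$. By (F1) and Chebyshev's inequality, at least $qn/2$ nodes are good with probability tending to one. Their components have size at least $2^{0.8J}\to\infty$. So, with probability tending to one, at least $qn/3$ good nodes lie in the giant, and the diameter bound of (F2) holds. We work on this event.

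Let $u$ be any node of the giant, and let $o$ be a good node of the giant. Apply Lemma~\ref{lem:relay} to $(u,v_J)$ with $N=\lceil C\log n\rceil+1$ and $\lambda=\lambda_J$. For large $n$ we have $(\log n)^{1.1}\le\lambda_J\le(\log n)^{1.2}$, so $w_u(0)=n^{-a}\ge\lambda_J^{-N}$. Thus $v_J$ is saturated at a time that tends to zero uniformly in $u$ and $o$. Relaying from $v_J$ down to $v_{j_0}$ shows that $v_{j_0}$ is saturated at time $T/4$.

Put $s:=1\wedge T/4$ and $\ell:=2^{j_0}+1$. Integration along a shortest path from $v_{j_0}$ to $o$ gives
\[
x_{n,o}(T)=w_o(T/2)\ge s^\ell/\ell! .
\]
All other outputs are nonnegative, so $\avg{x_n(T)}\ge c_1:=qs^\ell/(3\,\ell!)$.
\end{proof}

\end{document}
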